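\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\hf}{\frac{1}{2}}

\begin{document}
\title{A Short Proof of the Guarantees for Byzantine-Resilient Decentralized Online Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang, Ling, Wai and Tian on the dynamic regret and accumulative constraint violation of decentralized online resource allocation under Byzantine attacks. One lemma shows that the mean of the benign dual variables sees any attack only as a bounded perturbation of the demand. One energy inequality then yields both bounds. The argument needs no a priori bound on the dual variables, so one of the two hypotheses on the aggregation rule can be dropped, along with the clipping step that enforces it. The bounds also improve in their dependence on the regularization parameter.
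\end{abstract}

\section{Introduction}\label{sec1}
In decentralized online resource allocation, networked agents with changing costs must jointly meet a changing demand in the long run. Primal-dual methods let each agent choose its own allocation and negotiate a price, the dual variable, with its neighbors. A Byzantine agent disturbs this negotiation by reporting arbitrary prices.

For reliable agents, the tools are classical. The work of \cite{zinkevich} bounds the dynamic regret of projected gradient descent by the path length of the benchmark. The work of \cite{mahdavi} treats long-term constraints with a quadratic dual regularizer, and observes that the regularizer cancels the contribution of large multipliers to the primal gradient. A decentralized regularized method for coupled constraints is analyzed in \cite{yi}. Quadratic drift arguments, in which the violation is read off from the multiplier recursion, are standard in network optimization \cite{neely}.

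Under attacks, averaging is replaced by robust aggregation. The work of \cite{wu} describes an aggregation rule by a contraction constant and a virtual weight matrix. The reduction criterion of \cite{farhadkhani} isolates two useful effects of such a rule: it shrinks the benign disagreement, and it moves the benign mean by at most a multiple of that disagreement. For offline resource allocation, \cite{uribe} analyzes a resilient server-based method as a perturbed primal-dual iteration, and \cite{offline} aggregates dual variables robustly over a network.

The online problem is treated by Wang, Ling, Wai and Tian \cite{source}, whose main result is \cite[Theorem 2]{source}. Theirs is the only earlier proof that we know. It uses four supporting lemmas and about fifty numbered displays, and it rests on a uniform bound on every benign dual variable. That bound is derived from an extra hypothesis on the aggregation rule, which the standard rules violate in general and which is enforced by adaptive robust clipping \cite{allouah}.

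Our contributions are as follows.

\noindent\textbf{C1)} We prove \cite[Theorem 2]{source} from one lemma and one energy inequality. The lemma tracks the disagreement in norm rather than in squared norm, so the triangle inequality replaces the tuned splitting parameters of \cite{source}. The energy inequality controls the regret and the mean dual variable together, which removes both the uniform dual bound and the free dual comparator. No result from the literature is invoked.

\noindent\textbf{C2)} The same argument drops the extra hypothesis, admits a larger contraction constant, and sharpens the bounds. Two examples make precise what the hidden constants in \cite[Theorem 2]{source} must be allowed to depend on.

The algorithm and the target theorem are those of \cite{source}. The two aggregation estimates in our lemma follow the ideas of \cite{wu,farhadkhani}, the primal estimate follows \cite{zinkevich}, and the absorption by the regularizer and the use of the trivial lower bound on the regret follow \cite{mahdavi}. What we add is the observation that these ideas suffice when they are applied to the mean dual variable alone.

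\noindent\textbf{Paper Organization:} Sections \ref{sec2} and \ref{sec3} recall the problem and the algorithm. Section \ref{sec4} states the results, and Section \ref{sec5} concludes. Appendices \ref{appA} and \ref{appB} contain the whole proof, and Appendix \ref{appC} contains the examples.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. With $H$ the number of benign agents, $\bm{1}\in\mathbb{R}^H$ is the all-one vector and $J:=I-\frac1H\bm{1}\bm{1}^\top$ is the centering projection.

\section{PROBLEM STATEMENT}\label{sec2}
There are $M$ agents on an undirected graph, and $\cN_i$ is the neighbor set of agent $i$. A set $\cH$ of $H$ agents is benign, and the others are Byzantine. In period $t$, agent $i\in\cH$ selects $P_i^t\in\Omega_i\subset\mathbb{R}^d$, and then learns a differentiable cost $C_i^t$ and the average demand $D^t\in\mathbb{R}^d$. As in \cite{source}, let
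\[
G_i^t(P):=\frac{P-D^t}{H},\qquad \widetilde G_i^t(P):=\frac{P-D^t}{M}.
\]
The benchmark $\{P_i^{t*}\}_{i\in\cH}$ minimizes $\sum_{i\in\cH}C_i^t(P_i)$ subject to $P_i\in\Omega_i$ and $\sum_{i\in\cH}G_i^t(P_i)=0$, a problem that is taken to be feasible. The dynamic regret and the accumulative constraint violation over $T$ periods are
\begin{align*}
R_\cH^T&:=\sum_{t=1}^T\sum_{i\in\cH}\big(C_i^t(P_i^t)-C_i^t(P_i^{t*})\big),\\
V_\cH^T&:=\Big\|\sum_{t=1}^T\sum_{i\in\cH}G_i^t(P_i^t)\Big\|.
\end{align*}

\section{BYZANTINE-RESILIENT DECENTRALIZED ONLINE RESOURCE ALLOCATION}\label{sec3}
The method of \cite[Algorithm 2]{source} has step sizes $\alpha,\beta>0$ and a regularization parameter $\theta>0$. Starting from $P_i^0=\lambda_i^0=D^0=0$, each $i\in\cH$ computes, for $t=0,\dots,T$,
\begin{align}
P_i^{t+1}&=\Pi_{\Omega_i}(P_i^t-\alpha v_i^t),\quad v_i^t:=\nabla C_i^t(P_i^t)+\frac{\lambda_i^t}{M},\label{primal}\\
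\lambda_i^{t+\hf}&=(1-\beta\theta)\lambda_i^t+\beta\widetilde G_i^t(P_i^t),\label{dual}\\
\lambda_i^{t+1}&=AGG\big(\lambda_i^{t+\hf},\{\check\lambda_j^{t+\hf}\}_{j\in\cN_i}\big).\label{agg}
\end{align}
Here $\Pi_{\Omega_i}$ is the Euclidean projection, so \eqref{primal} is the proximal step of \cite{source} with the square completed. The message $\check\lambda_j^{t+\hf}$ equals $\lambda_j^{t+\hf}$ for $j\in\cH$. Otherwise it is arbitrary and may depend on the recipient.

\noindent\textbf{Properties of the Aggregation Rule.} Two properties are assumed in \cite{source}. We use only the first.

\begin{property}\label{p1}
There are $\rho\ge0$ and a row stochastic matrix $E=[e_{ij}]\in\mathbb{R}^{H\times H}$, with row $i$ supported on $(\cN_i\cap\cH)\cup\{i\}$, such that for all inputs and all $i\in\cH$,
\[
\|AGG(\lambda_i,\{\check\lambda_j\}_{j\in\cN_i})-\lb_i\|^2\le\rho\sum_{j\in\cH}e_{ij}\|\lambda_j-\lb_i\|^2,
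\]
where $\lb_i:=\sum_{j\in\cH}e_{ij}\lambda_j$.
\end{property}

\begin{property}[not needed here]\label{p2}
The output at $i\in\cH$ has norm at most $\max_{j\in(\cN_i\cap\cH)\cup\{i\}}\|\lambda_j\|$.
\end{property}

Since every benign $\lambda_i^{\hf}$ is zero, Property \ref{p1} gives $\lambda_i^1=0$. This and $P_i^1\in\Omega_i$ are all that we need from the step $t=0$.

\section{THEORETICAL ANALYSIS}\label{sec4}
Each of the following assumptions is among the hypotheses of \cite[Theorem 2]{source}.

\begin{assumption}\label{a1}
For $i\in\cH$ and $1\le t\le T$, the set $\Omega_i$ is compact and convex with diameter at most $R$, and $C_i^t$ is convex. On $\Omega_i$ we have $|C_i^t|\le F$, $\|\nabla C_i^t\|\le\varphi$ and $\|\widetilde G_i^t\|\le\widetilde\psi$.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $E$ satisfies $\kappa:=\|JE\|^2<1$.
\end{assumption}

\begin{assumption}\label{a3}
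For some $L\ge0$ and $\gamma\in[0,1)$, we have $\sum_{t=2}^T\sum_{i\in\cH}\|P_i^{t*}-P_i^{t-1*}\|\le LT^\gamma$. The step sizes are $\alpha=T^{\frac{\gamma-1}{2}}$ and $\beta=T^{-\hf}$.
\end{assumption}

Put
\[
\chi:=\tfrac1H\|E^\top\bm{1}-\bm{1}\|^2,\qquad q:=\sqrt\kappa+\sqrt{\rho H}.
\]
Unless stated otherwise, the constants in $O(\cdot)$ depend only on $M,R,F,\varphi,\widetilde\psi,L$ and a positive lower bound on $1-q$. In particular, they do not depend on $T$, on $\theta$, or on the Byzantine messages.

\subsection{Sharper Bounds without Property \ref{p2}}
\begin{theorem}\label{t1}
Let Property \ref{p1} and Assumptions \ref{a1}--\ref{a3} hold with $q<1$. If $4\alpha\le\theta\le\frac1{4\beta}$, then the iterates \eqref{primal}--\eqref{agg} satisfy
\begin{align}
R_\cH^T&\le O\Big((\rho+\chi)\frac T\theta+T^{\frac{1+\gamma}2}\Big),\label{t1R}\\
V_\cH^T&\le O\big(\sqrt{\rho+\chi+\theta}\;T\big).\label{t1V}
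\end{align}
\end{theorem}

\begin{remark}
Theorem \ref{t1} is proved in Appendix \ref{appA}. It applies to any rule with Property \ref{p1} and $q<1$, clipped or not. For example, \cite{source} verifies Property \ref{p1} for the coordinate-wise trimmed mean, but excludes that rule for $d\ge2$ because Property \ref{p2} fails. The rule is covered here whenever $q<1$.
\end{remark}

\begin{remark}
With no attackers and doubly stochastic averaging, $\rho=\chi=0$. For $\theta=T^{-c}$ with $0<c<\frac{1-\gamma}2$ and large $T$, the bounds become $O(T^{\frac{1+\gamma}2})$ and $O(T^{1-\frac c2})$. These imply the attack-free result \cite[Theorem 1]{source}.
\end{remark}

\subsection{The Theorem of Wang, Ling, Wai and Tian}
\begin{theorem}\label{t2}
Let Property \ref{p1} and Assumptions \ref{a1}--\ref{a3} hold with $\rho\le\frac{(1-\kappa)^2}{64H}$, and fix any $\theta_0>0$. For all $T\ge1$ and $\theta\in(0,\theta_0]$, the iterates \eqref{primal}--\eqref{agg} satisfy
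\begin{align}
R_\cH^T&\le O\Big((\rho+\chi)\frac T\theta+\frac{T^{\frac{1+\gamma}2}}{\theta^2}\Big),\label{t2R}\\
V_\cH^T&\le O\Big((\rho+\chi)T+\sqrt\theta\,T+\frac{T^{\frac{3+\gamma}4}}{\sqrt\theta}\Big).\label{t2V}
\end{align}
The constants may also depend on $\theta_0$, and the one in \eqref{t2V} on $\rho+\chi$. The latter dependence can be exchanged for a dependence on $\theta$, or removed by writing $\sqrt{\rho+\chi}\,T$ in place of $(\rho+\chi)T$.
\end{theorem}

\begin{remark}\label{rem-const}
This is \cite[Theorem 2]{source} without Property \ref{p2}, and Appendix \ref{appB} deduces it from Theorem \ref{t1}. The statement in \cite{source} specifies neither the range of $\theta$ nor the dependence of the constants. Appendix \ref{appC} shows that both of our qualifications are necessary: \eqref{t2R} can fail when $\theta\to\infty$, and \eqref{t2V} is false with a constant that is uniform in $\rho+\chi$ and $\theta$ simultaneously. In agreement with this, the final estimate of the proof in \cite{source} bounds $(V_\cH^T)^2$ and contains a term of order $(\rho+\chi)T^2$, so it too gives $\sqrt{\rho+\chi}\,T$.
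\end{remark}

\begin{remark}
The constants in \cite{source} contain the factors $(1-\kappa-8\sqrt{\rho H})^{-3}$ and $\frac{M}{2H-M}$. Ours contain neither, so the endpoint $\rho=\frac{(1-\kappa)^2}{64H}$ and the case $2H\le M$ are included.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec5}
Once robust aggregation contracts the disagreement, the benign mean follows a centralized dual recursion with a bounded error in the demand. The guarantees of \cite{source} then follow from one energy inequality, with no clipping. The condition $q<1$ still forces $\rho<1/H$, and relaxing it for large networks is a natural next question.

\appendices
\section{Proof of Theorem \ref{t1}}\label{appA}
For an integer or half-integer $s$, let $\Lambda^s\in\mathbb{R}^{H\times d}$ have rows $\lambda_i^s$, $i\in\cH$. Let $\lb^s$ be the mean of these rows, and let $\sigma^s:=\|J\Lambda^s\|_F$ be their disagreement. Sums over $i$ run over $\cH$, and unmarked sums over $t$ run from $1$ to $T$. Put
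\[
\delta:=\rho+\chi,\qquad g^t:=\frac1H\sum_i\widetilde G_i^t(P_i^t).
\]
Then $\|g^t\|\le\widetilde\psi$ and $V_\cH^T=M\|\sum_tg^t\|$. The step sizes satisfy $\beta\le\alpha\le1$, $1/\beta=\beta T$ and $T^\gamma/\alpha=\alpha T=T^{\frac{1+\gamma}2}$.

\begin{IEEEproof}
Lemma \ref{lem} below gives $\sigma^t=O(\beta)$ and
\begin{equation}\label{mean}
\lb^{t+1}=\lb^t+\beta(g^t+\xi^t-\theta\lb^t),\qquad\|\xi^t\|^2=O(\delta).
\end{equation}
Thus the mean is updated as if the demand were $D^t-M\xi^t$. Define the dual energy and the coupling term by
\[
\Phi:=\frac{\|\lb^{T+1}\|^2}{\beta}+\theta\sum_t\|\lb^t\|^2,\qquad W:=\sum_t\langle\lb^t,g^t\rangle.
\]

\noindent\textbf{Bounding $W$ from above:} The projection in \eqref{primal} is nonexpansive and fixes $P_i^{t*}$, so
\begin{align}
\langle v_i^t,P_i^t-P_i^{t*}\rangle\le{}&\frac{\|P_i^t-P_i^{t*}\|^2-\|P_i^{t+1}-P_i^{t*}\|^2}{2\alpha}\notag\\
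&+\frac\alpha2\|v_i^t\|^2.\label{ogd}
\end{align}
We sum \eqref{ogd} over $i$ and $t$, and estimate its three parts.

On the left, write $\lambda_i^t=\lb^t+(\lambda_i^t-\lb^t)$. Feasibility of the benchmark gives $\frac1M\sum_i(P_i^t-P_i^{t*})=Hg^t$. By convexity and the Cauchy--Schwarz inequality, the left sides sum to at least
\[
R_\cH^T+HW-R\sum_t\sigma^t\ge R_\cH^T+HW-O(\beta T).
\]

For $t\ge2$, replacing $P_i^{t*}$ by $P_i^{t-1*}$ changes $\|P_i^t-P_i^{t*}\|^2$ by at most $2R\|P_i^{t*}-P_i^{t-1*}\|$. After this replacement the fractions telescope, so they sum to at most $(HR^2+2RLT^\gamma)/(2\alpha)=O(\alpha T)$.

Finally, $\hf\sum_i\|v_i^t\|^2\le H\varphi^2+(\sigma^t)^2+H\|\lb^t\|^2$. Since $\alpha\le\theta/4$, the last terms sum to at most $O(\alpha T)+H\Phi/4$. Altogether,
\begin{equation}\label{P}
\frac{R_\cH^T}{H}+W\le\frac\Phi4+O(\alpha T).
\end{equation}

\noindent\textbf{Bounding $W$ from below:} Taking squared norms in \eqref{mean} gives
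\begin{align*}
&\frac{\|\lb^{t+1}\|^2-\|\lb^t\|^2}{2\beta}+\theta\|\lb^t\|^2-\langle\lb^t,g^t\rangle\\
&\qquad=\langle\lb^t,\xi^t\rangle+\frac\beta2\|g^t+\xi^t-\theta\lb^t\|^2\\
&\qquad\le\Big(\frac\theta4+\beta\theta^2\Big)\|\lb^t\|^2+\frac{\|\xi^t\|^2}\theta+\beta\|g^t+\xi^t\|^2.
\end{align*}
Since $\beta\theta\le\frac14$, the last line is at most $\frac\theta2\|\lb^t\|^2+O(\delta/\theta+\beta)$. Summing over $t$ and using $\lb^1=0$, we obtain
\begin{equation}\label{D}
\frac\Phi2-W\le O\Big(\frac{\delta T}\theta+\beta T\Big).
\end{equation}

\noindent\textbf{Bounding the regret:} Adding \eqref{P} and \eqref{D} cancels $W$ and leaves the energy inequality
\begin{equation}\label{energy}
\frac{R_\cH^T}{H}+\frac\Phi4\le O\Big(\frac{\delta T}\theta+\alpha T\Big).
\end{equation}
As $\Phi\ge0$, this proves \eqref{t1R}.

\noindent\textbf{Bounding the violation:} As $R_\cH^T\ge-2HFT$, \eqref{energy} also gives $\theta\Phi=O((\delta+\theta)T)$. Sum \eqref{mean} over $t$, and apply the Cauchy--Schwarz inequality and $1/\beta=\beta T\le\theta T$:
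\begin{align*}
\Big\|\sum_t(g^t+\xi^t)\Big\|^2&=\Big\|\frac{\lb^{T+1}}\beta+\theta\sum_t\lb^t\Big\|^2\\
&\le\Big(\frac1\beta+\theta T\Big)\Phi=O\big((\delta+\theta)T^2\big).
\end{align*}
Since $\|\sum_t\xi^t\|=O(\sqrt\delta\,T)$, this proves \eqref{t1V}.
\end{IEEEproof}

\medskip
\noindent\textbf{Supporting Lemma for Proof of Theorem \ref{t1}}
\begin{lemma}\label{lem}
Let Property \ref{p1} and Assumption \ref{a1} hold with $q<1$ and $\beta\theta\le1$, and put $B:=\sqrt H\,\widetilde\psi/(1-q)$. For $1\le t\le T$, we have $\sigma^t\le\beta B$, and the recursion in \eqref{mean} holds with $\|\xi^t\|\le(\sqrt\rho+\sqrt{\chi/H})B$.
\end{lemma}
\begin{IEEEproof}
Write $\Lambda^{t+1}=E\Lambda^{t+\hf}+Z^t$. A weighted mean minimizes the weighted sum of squared distances. Hence, by Property \ref{p1}, row $i$ of $Z^t$ has squared norm at most
\[
\rho\sum_{j\in\cH}e_{ij}\|\lambda_j^{t+\hf}-\lb^{t+\hf}\|^2\le\rho\,(\sigma^{t+\hf})^2.
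\]
From $E\bm{1}=\bm{1}$ we get $JE=JEJ$ and $\bm{1}^\top(E-I)=\bm{1}^\top(E-I)J$. These two matrices have norms $\sqrt\kappa$ and $\sqrt{H\chi}$, so the triangle inequality gives
\begin{align}
\sigma^{t+1}&\le(\sqrt\kappa+\sqrt{\rho H})\,\sigma^{t+\hf}=q\,\sigma^{t+\hf},\label{contract}\\
\|\lb^{t+1}-\lb^{t+\hf}\|&\le(\sqrt{\chi/H}+\sqrt\rho)\,\sigma^{t+\hf}.\label{shift}
\end{align}
By \eqref{dual}, $\sigma^{t+\hf}\le\sigma^t+\beta\sqrt H\,\widetilde\psi=\sigma^t+(1-q)\beta B$. Starting from $\sigma^1=0$, induction with \eqref{contract} yields $\sigma^t\le q\beta B$ and $\sigma^{t+\hf}\le\beta B$. Now set $\xi^t:=(\lb^{t+1}-\lb^{t+\hf})/\beta$. Averaging \eqref{dual} over $\cH$ gives the recursion, and \eqref{shift} gives the bound on $\xi^t$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t2}}\label{appB}
\begin{IEEEproof}
Since $\sqrt\kappa\le\frac{1+\kappa}2$ and $\sqrt{\rho H}\le\frac{1-\kappa}8$, we have $1-q\ge\frac38(1-\kappa)>0$.

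\textit{Case 1: $4\alpha\le\theta\le\frac1{4\beta}$.} Theorem \ref{t1} applies, and \eqref{t1R} implies \eqref{t2R} because $1\le\theta_0^2/\theta^2$. For the violation, use \eqref{t1V} and
\[
\sqrt{\delta+\theta}\le\frac{\delta}{\sqrt{\delta+\theta}}+\sqrt\theta.
\]
The fraction vanishes if $\delta=0$, and is otherwise at most $\delta\cdot\min\{\delta^{-1/2},\theta^{-1/2}\}$. This gives \eqref{t2V} in all three stated forms.

\textit{Case 2: $\theta<4\alpha$ or $\theta>\frac1{4\beta}$.} Then $\alpha/\theta>\frac14$ or $\alpha/\theta\ge\beta/\theta>\frac1{4\theta_0^2}$, respectively. The last terms of \eqref{t2R} and \eqref{t2V} equal $\frac\alpha\theta\cdot\frac T\theta$ and $\sqrt{\alpha/\theta}\,T$, so each is at least $T$ times a positive constant depending only on $\theta_0$. The trivial bounds $R_\cH^T\le2HFT$ and $V_\cH^T\le M\widetilde\psi T$ finish the proof.
\end{IEEEproof}

\section{Examples for Remark \ref{rem-const}}\label{appC}
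These examples play no part in the proofs above. Both have $d=1$, $\gamma=0$, $D^t=0$, a complete graph and no Byzantine agents. Both satisfy Properties \ref{p1} and \ref{p2} with $\rho=\kappa=0$.

\noindent\textbf{The parameter $\theta$ must be bounded in \eqref{t2R}.} Take two agents with plain averaging, so that $\chi=0$. Let $\Omega_1=\Omega_2=[-1,1]$, $C_1^t(P)=P$ and $C_2^t(P)=-P$. For every $\theta$, induction gives $\lambda_i^t=0$ and $P_2^t=-P_1^t=\min\{1,t/\sqrt T\}$ at all integer times. The regret is $2\sum_t\max\{0,1-t/\sqrt T\}$, which has order $\sqrt T$. This is not $O(\sqrt T/\theta^2)$ if $\theta\to\infty$.

\noindent\textbf{The constant in \eqref{t2V} cannot be uniform in both $\rho+\chi$ and $\theta$.} We use the familiar fact that skewed averaging solves a reweighted problem; see \cite[Section IV-C]{wu}. Take three agents with zero costs, $\Omega_1=\{1\}$, $\Omega_2=\{-1\}$ and $\Omega_3=[-1,1]$. For $0<\varepsilon\le\hf$, let every agent use the rule
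\[
AGG=\tfrac13\big((1+\varepsilon)\lambda_1+(1-\varepsilon)\lambda_2+\lambda_3\big),
\]
for which $\chi=2\varepsilon^2/3$. At integer times the agents share one dual variable, and for $t\ge1$ it obeys
\[
\lambda^{t+1}=(1-\beta\theta)\lambda^t+\tfrac\beta9(P_3^t+2\varepsilon).
\]
The same iterates arise under plain averaging with the feasible demand $D^t=-2\varepsilon/3$, $t\ge1$. Let $\theta=T^{-1/4}$ and $T\ge256$. Theorem \ref{t1}, applied to this second instance, gives $|\sum_t(P_3^t+2\varepsilon)|=O(T^{7/8})$. In the original instance, therefore,
\[
\frac{V_\cH^T}{T}=\frac1{3T}\Big|\sum_tP_3^t\Big|\longrightarrow\frac{2\varepsilon}3=\sqrt{\frac{2\chi}3}\qquad(T\to\infty).
\]
If \eqref{t2V} held with a constant $K$, this limit would be at most $K\chi$, which forces $K\ge1/\varepsilon$. Hence no $K$ works for all $\varepsilon$, and the square-root dependence on $\rho+\chi$ in \eqref{t1V} cannot be improved.

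\begin{thebibliography}{10}
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{mahdavi} M. Mahdavi, R. Jin, and T. Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012. arXiv:1111.6082.
\bibitem{yi} X. Yi, X. Li, L. Xie, and K. H. Johansson, ``Distributed online convex optimization with time-varying coupled inequality constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020. arXiv:1903.04277.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{wu} Z. Wu, T. Chen, and Q. Ling, ``Byzantine-resilient decentralized stochastic optimization with robust aggregation rules,'' arXiv:2206.04568, 2022.
\bibitem{farhadkhani} S. Farhadkhani, R. Guerraoui, N. Gupta, L. N. Hoang, R. Pinot, and J. Stephan, ``Robust collaborative learning with linear gradient overhead,'' in \emph{Proc. ICML}, 2023. arXiv:2209.10931.
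\bibitem{uribe} C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Resilient distributed optimization algorithms for resource allocation,'' arXiv:1904.02638, 2019.
\bibitem{offline} R. Wang, Q. Ling, and Z. Tian, ``Dual-domain defenses for Byzantine-resilient decentralized resource allocation,'' arXiv:2310.05698, 2023.
\bibitem{source} R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, ``Byzantine-resilient decentralized online resource allocation,'' arXiv:2508.08658, 2025.
\bibitem{allouah} Y. Allouah, R. Guerraoui, N. Gupta, A. Jellouli, G. Rizk, and J. Stephan, ``Adaptive gradient clipping for robust federated learning,'' in \emph{Proc. ICLR}, 2025.
\end{thebibliography}
\end{document}
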